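Claude

*Autonomous unpublished manuscript*

SPARSE RECOVERY USING RANDOM COSINE AND FOURIER COEFFICIENTS

Abstract. Draw $m$ coefficients of the discrete cosine or Fourier transform of length $N$, independently and uniformly at random. It is shown that if $m\ge Cs\log 2s$, with $C$ an absolute constant, then with probability at least $1-e^{-m/(Cs)}$ these coefficients determine all $s$-sparse vectors simultaneously. The bound does not depend on $N$, and its order is optimal among bounds valid for every $N$. The proof uses the first coefficients, from which Prony's method recovers a sparse vector, as coordinates in which to count the zero sets of transforms. The result concerns exact uniqueness; neither stability nor a fast algorithm is asserted.

2020 *Mathematics Subject Classification.* 94A12, 42A10, 60C05.

*Key words and phrases.* sparse recovery, discrete cosine transform, random Fourier matrix, spark, Prony's method.

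## 1. Introduction

How many randomly chosen coefficients of a discrete cosine or Fourier transform are needed to tell all sparse vectors apart? Write $[N]=\{0,1,\dots,N-1\}$, let $\|x\|_0$ count the nonzero entries of $x$, and call $x$ *$s$-sparse* when $\|x\|_0\le s$. The discrete Fourier transform (DFT) on $\mathbb C^N$ and the discrete cosine transform (DCT) on $\mathbb R^N$ are, respectively,

$$\hat x(j)=\sum_{k=0}^{N-1}x(k)e^{-2\pi ijk/N}\qquad\text{and}\qquad \hat x(j)=x(0)+2\sum_{k=1}^{N-1}x(k)\cos\Big(\frac{2\pi jk}{2N-1}\Big).$$

A *random sample of size $m$* is a sequence $j_1,\dots,j_m$ of independent uniform elements of $[N]$. It *determines the $s$-sparse vectors* if $x\mapsto(\hat x(j_1),\dots,\hat x(j_m))$ is injective on them. Logarithms are natural.

When the coefficients may be chosen, the answer comes from Prony's method and from its cosine version, given by Barros and Johnson.

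**Theorem 1** (See Theorem 2.15 of [9] and Section 3 of [3]). *Let $2s\le N$. For both transforms, the coefficients $\hat x(0),\dots,\hat x(2s-1)$ determine the $s$-sparse vectors.*

For other sets of coefficients the answer depends on the arithmetic of $N$. Any $2s$ distinct coefficients suffice for the DFT when $N$ is prime [18], and for the DCT when $2N-1$ is prime [10]. For prime powers $N$, the suitable sets of $2s$ Fourier coefficients are characterized in [1, 16]. On the other hand, when $s$ divides $N$, Dirac combs force a random sample of the DFT to have size of order at least $s\log s$; see [2, 6].

For general $N$, a random sample of size $O(s\log N)$ recovers one fixed $s$-sparse vector [6]. The bounds available for all sparse vectors at once come from the restricted isometry property. After the work of Candès and Tao [7] and of Rudelson and Vershynin [17], Haviv and Regev [12] obtained $O(s\log^2(2s)\log N)$. Burstein, Iosevich and Krause [5] recently obtained $O(s\log(2s)\log(2eN/s))$. The conjectured order for the restricted isometry property of the DFT is $s\log N$; see [4]. These upper bounds also apply to Walsh–Hadamard matrices. For those, over a wide range of $s$, order $s\log s\log(N/s)$ random rows are necessary even for injectivity [4]. An improvement must therefore use more than orthogonality and the size of the entries.

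The main result, Theorem 11, states that a random sample of size $O(s\log 2s)$ determines the $s$-sparse vectors, for both transforms and every $N$, with the probability given in the abstract. This proves the injectivity statement implied by the conjecture and also removes its dependence on $N$. It matches the Dirac comb bound whenever the length has a suitable divisor (Proposition 12). It is deduced from a restricted isometry property for the Hamming weight (Theorem 10). Theorem 13 sharpens the bound for the DFT to $O_\gamma(s+d\log d)$ when $d$ divides $N$ and $N/d$ has no prime factor below $(2s)^{1+\gamma}$.

Recovery here means selecting the unique sparse vector consistent with the data, and no efficient procedure is claimed. The Euclidean restricted isometry conjecture is not addressed. Indeed, stable recovery needs order $s\log(eN/s)$ measurements [9, Chapters 10–11], so it admits no bound independent of $N$.

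Section 2 uses Prony's method to give short descriptions of zero sets. Section 3 gives a condition under which the zeros in a short initial interval account for almost all zeros. Section 4 shows that this condition holds after a random affine change of variable. The recovery theorems are stated and proved in Section 5.

## 2. Prony Coordinates

This section attaches to the transform of a sparse vector a chain of algebraic varieties, and then counts the chains. Counting zero patterns by Bézout's inequality goes back to Heintz [13]. The point here is that a transform with few nonzero values needs few variables.

Fix positive integers $N$ and $n$. Identify $[N]$ with $\mathbb Z_N$ and put $\mu(E)=|E|/N$ for $E\subseteq[N]$. Let $\mathcal E_n$ be the set of DFTs of nonzero $n$-sparse vectors, regarded as $N$-periodic functions on $\mathbb Z$. Its elements have the form

$$f(t)=\sum_{k=1}^r c_kz_k^t,\qquad 1\le r\le n,$$

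where the $c_k$ are nonzero and the $z_k$ are distinct $N$-th roots of unity. Let $V(f)$ be the span of the functions $t\mapsto z_k^t$, and set

$$Z(f)=\{t\in[N]:f(t)=0\},\qquad \delta(f)=1-\mu(Z(f)).$$

A Vandermonde determinant shows that $f$ cannot vanish at $r$ consecutive integers. Averaging over translates gives the familiar uncertainty principle

$$n\,\delta(f)\ge1. \tag{1}$$

Fix $r$. For $y=(y_0,\dots,y_{2r-1})\in\mathbb C^{2r}$, let $H(y)=\det(y_{i+j})_{0\le i,j<r}$. If $H(y)\neq0$, there are unique numbers $a_i(y)$ with

$$y_{t+r}=\sum_{i=0}^{r-1}a_i(y)\,y_{t+i} \tag{2}$$

for $0\le t<r$. Use (2) to define $y_t$ for every $t\ge0$, and put

$$P_t(y)=H(y)^{\max(0,\,t-2r+1)}\,y_t .$$

**Lemma 2.** *Each $P_t$ is a polynomial, of degree at most $rt$ when $t\ge 2r$. Suppose that $f\in\mathcal E_n$ has exactly $r$ terms, and let $y(f)=(f(0),\dots,f(2r-1))$. Then $H(y(f))\ne0$. Moreover, near $y(f)$ there are holomorphic functions $c_k(y)$ and $z_k(y)\neq0$, equal to $c_k$ and $z_k$ at $y(f)$, such that*

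$$y_t=\sum_{k=1}^r c_k(y)\,z_k(y)^t,\qquad t\ge0 .$$

*In particular, $P_t(y(f))=0$ if and only if $f(t)=0$.*

*Proof.* By Cramer's rule, $Ha_i$ is a polynomial of degree at most $r$. Induction using (2) shows that, for $t\ge2r$, the function $P_t$ is a polynomial of degree at most $r(t-2r+1)+1\le rt$.

Factoring the Hankel matrix through a Vandermonde matrix gives
$$H(y(f))=\prod_kc_k\prod_{k<l}(z_k-z_l)^2\ne0.$$
At $y(f)$, the characteristic polynomial of (2) is therefore $\prod_k(X-z_k)$. Its roots are simple and nonzero, so they vary holomorphically with $y$. The $c_k(y)$ are obtained from $y_0,\dots,y_{r-1}$ by solving a Vandermonde system. ☐

A *record* $\rho$ consists of the following data:

- an integer $1\le r\le n$ and a set $T\subseteq[2r]$;
- integers $2r\le t_1<\dots<t_\kappa$, called its *times*, where $\kappa\ge0$;
- irreducible varieties $Y_0\supset Y_1\supset\dots\supset Y_\kappa$ in $\mathbb C^{2r}$.

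Here $Y_0$ is the space of vectors supported in $T$. For $i\ge1$, the polynomial $P_{t_i}$ must not vanish identically on $Y_{i-1}$, and $Y_i$ must be an irreducible component of $Y_{i-1}\cap\{P_{t_i}=0\}$. The dimension drops at each step, so $\kappa\le|T|$. Define

$$Z(\rho)=\{t\in[N]:P_t\equiv0\text{ on }Y_\kappa\},\qquad \operatorname{cost}(\rho)=|T|\log 2n+\sum_{i=1}^\kappa\log(nt_i^3).$$

The *truncation* $\rho|_L$ is the record obtained by deleting all steps with $t_i\ge L$.

**Lemma 3.** *Summing over all records, $\sum_\rho e^{-\operatorname{cost}(\rho)}\le6n$.*

*Proof.* Let $Y$ be an irreducible affine variety and $P$ a polynomial not vanishing identically on it. Bézout's inequality [13] states that the degrees of the components of $Y\cap\{P=0\}$ sum to at most $\deg Y\cdot\deg P$. By induction and Lemma 2, there are at most $\prod_i nt_i$ records with given $r$, $T$ and times. The sum is thus at most

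$$n\Big(1+\frac1{2n}\Big)^{2n}\prod_{t\ge2}\big(1+t^{-2}\big)\le 2en\le 6n. \qquad ☐$$

Each $f\in\mathcal E_n$ is assigned a record $\rho(f)$ as follows. Let $r$ be its number of terms and $T=\{t\in[2r]:f(t)\ne0\}$, so that $y(f)\in Y_0$. Run through $t=2r,2r+1,\dots$. Whenever $f(t)=0$ but $P_t$ does not vanish identically on the current variety $Y$, append the time $t$ and a component of $Y\cap\{P_t=0\}$ containing $y(f)$.

For $L\ge2n$, the last variety of $\rho(f)|_L$ contains $y(f)$, and $P_t$ vanishes on it whenever $t\in[L]$ and $f(t)=0$. Consequently the sets $Z(\rho(f)|_L)$ increase with $L$, are contained in $Z(f)$, and equal $Z(f)$ for large $L$.

## 3. Persistence of Zeros

The cost of a full record can grow like $\log N$, so truncated records must be used. This section shows how a truncated record can predict zeros far beyond its last time.

The first lemma is a function field analog of the Skolem–Mahler–Lech theorem. Results of this kind, proved with Wronskians, appear in work of Zannier [19]. A direct proof of the version needed here is included.

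**Lemma 4.** *Let $c_k(\tau)$ and $z_k(\tau)$, $1\le k\le r$, be holomorphic on a disc, with the $z_k$ nowhere zero. Put $k$ and $l$ in the same class if $z_k/z_l$ is constant. For all integers $t$ outside a set of at most $r^2$ exceptions, the identity $\sum_kc_kz_k^t\equiv0$ implies that $\sum_{k\in I}c_kz_k^t\equiv0$ for every class $I$.*

*Proof.* For each class $I$, write one of its functions $z_k$ as $e^{\psi_I}$. Let $E_I$ be the complex span of $\{c_k:k\in I\}$, and let $d_I=\dim E_I$. The sum over $I$ belongs to $e^{t\psi_I}E_I$. It suffices to show that the sum of these spaces is direct for all but $r^2$ values of $t$.

The derivatives $\psi_I'$ are distinct functions. Choose a point $\tau_0$ at which their values $\beta_I$ are distinct and at which the Wronskian of a basis of each nonzero $E_I$ does not vanish. Then $E_I$ has a basis

$$e_{I,l}(\tau)=(\tau-\tau_0)^l+O\big((\tau-\tau_0)^{l+1}\big),\qquad0\le l<d_I.$$

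Adding a constant to $\psi_I$ does not change $e^{t\psi_I}E_I$, so assume $\psi_I(\tau_0)=0$.

Let $d=\sum_Id_I\le r$, and let $w(t)$ be the Wronskian at $\tau_0$ of the $d$ functions $e_{I,l}e^{t\psi_I}$. Their $i$-th derivatives at $\tau_0$ are polynomials in $t$ of degree at most $i$. Hence $w$ is a polynomial of degree at most $d(d-1)/2$. As $t\to+\infty$,

$$t^l\,e_{I,l}(\tau_0+\xi/t)\,e^{t\psi_I(\tau_0+\xi/t)}\longrightarrow\xi^le^{\beta_I\xi}$$

locally uniformly in $\xi$. The limits form a fundamental system for a differential equation of order $d$ with constant coefficients, so their Wronskian at $\xi=0$ is nonzero. The Wronskian of the left sides at $\xi=0$ is a power of $t$ times $w(t)$. Thus $w$ is not the zero polynomial, and the sum is direct wherever $w(t)\ne0$. ☐

Call $f\in\mathcal E_n$ *$(\varepsilon,L)$-regular* if there is a set $Z^*\subseteq Z(f)$, with $\mu(Z(f)\setminus Z^*)\le n\varepsilon$, that has the following property. Every $g\in V(f)$ that vanishes at all but at most $n^2$ of the zeros of $f$ in the integer interval $[L]$ vanishes on $Z^*$.

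**Corollary 5.** *If $f$ is $(\varepsilon,L)$-regular and $L\ge2n$, then $\mu\big(Z(f)\setminus Z(\rho(f)|_L)\big)\le n\varepsilon$.*

*Proof.* Let $Y$ be the last variety of $\rho(f)|_L$. It is enough to show that $P_{t^*}\equiv0$ on $Y$ for each $t^*\in Z^*$. Suppose that this fails for some $t^*$.

Any two points of an irreducible variety lie on an irreducible curve in it [15, §6]. Join $y(f)$ in this way to a point where $P_{t^*}\neq0$, and take a local parameter on the normalization of the curve. This gives a holomorphic arc $y(\tau)$ in $Y$ with $y(0)=y(f)$ and $P_{t^*}(y(\tau))\not\equiv0$. By Lemma 2, on a small disc,

$$y_t(\tau)=\sum_kc_k(\tau)z_k(\tau)^t .$$

This function vanishes identically for each zero $t\in[L]$ of $f$.

Fix $\tau$ and a class $I$ from Lemma 4. There is $\zeta\ne0$ with $z_k(\tau)=\zeta z_k(0)$ for all $k\in I$. The sum over $I$ therefore equals $\zeta^tg(t)$, where

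$$g(t)=\sum_{k\in I}c_k(\tau)z_k(0)^t$$

belongs to $V(f)$. By Lemma 4, $g$ vanishes at all but at most $n^2$ of the zeros of $f$ in $[L]$. Regularity gives $g(t^*)=0$. Summing over the classes yields $y_{t^*}(\tau)=0$ for every $\tau$, a contradiction. ☐

## 4. Random Progressions

A given function need not be regular, because its first values may be unrepresentative. The remedy is a random affine change of variable, a device familiar from sparse Fourier algorithms [11]. Throughout this section, $a$ is uniform in $\mathbb Z_N$ and $v$ is an independent uniform unit of $\mathbb Z_N$. If $f\in\mathcal E_n$, then $f_{a,v}(t)=f(a+vt)$ also belongs to $\mathcal E_n$, and $\delta(f_{a,v})=\delta(f)$.

**Lemma 6.** *Let $F:\mathbb Z_N\to\mathbb C$ have mean $F_1$. For every positive integer $L$,*

$$\mathbb E\,\Big|\frac1L\sum_{t\in[L]}F(a+vt)-F_1\Big|^2\le 3L^{-1/4}\cdot\frac1N\sum_{t\in[N]}|F(t)|^2 .$$

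*Proof.* Expand $F(t)=\sum_{z^N=1}F_zz^t$, and put $D(w)=L^{-1}\sum_{t\in[L]}w^t$. Averaging over $a$ shows that the left side equals $\sum_{z\ne1}|F_z|^2\,\mathbb E|D(z^v)|^2$. If $z$ has order $d>1$, then $w=z^v$ is uniform among the primitive $d$-th roots of unity, of which there are $\varphi(d)\ge\sqrt{d/2}$. By Parseval's identity, it remains to show that $\mathbb E|D(w)|^2\le3L^{-1/4}$.

Suppose that $d\le L^{3/2}$. Orthogonality gives
$$\sum_{w^d=1}|D(w)|^2\le \frac dL\Big\lceil \frac Ld\Big\rceil\le1+\frac dL.$$
Since $D(1)=1$, it follows that $\mathbb E|D(w)|^2\le d/(L\varphi(d))\le\sqrt2L^{-1/4}$.

Suppose that $d>L^{3/2}$. For $0<|k|<L$, the number $w^k$ is uniform among the primitive roots of order $d'=d/\gcd(d,k)>\sqrt L$. These roots sum to $0$ or $\pm1$, so $|\mathbb Ew^k|\le1/\varphi(d')\le\sqrt2L^{-1/4}$. Expanding the square gives $\mathbb E|D(w)|^2\le L^{-1}+\sqrt2L^{-1/4}$. ☐

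The next proof applies this estimate to a matrix-valued function, after a normalization in the manner of Forster [8].

**Lemma 7.** *Let $f\in\mathcal E_n$ and $\varepsilon L>4n^3$. Then $f_{a,v}$ is $(\varepsilon,L)$-regular with probability at least $1-48n^2\varepsilon^{-2}L^{-1/4}$.*

*Proof.* Start with the set $Z(f)$. If some $g\in V(f)$ is nonzero at between $1$ and $\varepsilon N$ points of the current set, delete those points, and repeat. Each deletion enlarges the subspace of $V(f)$ that vanishes on the set, so there are at most $n$ deletions. The final set $Z^*$ satisfies $\mu(Z(f)\setminus Z^*)\le n\varepsilon$. Every $g\in V(f)$ either vanishes on $Z^*$ or is nonzero at more than $\varepsilon N$ of its points. If $Z^*$ is empty, every $f_{a,v}$ is $(\varepsilon,L)$-regular, so assume otherwise.

Let $W\subseteq\mathbb C^r$ be the span of the vectors $b(t)=(z_1^t,\dots,z_r^t)$, $t\in Z^*$. Each nonzero linear functional on $W$ is nonzero on $b(t)$ for more than $\varepsilon N$ values $t\in Z^*$. By compactness there is $\eta>0$ such that each unit vector $e\in W$ satisfies $|\langle b(t),e\rangle|\ge\eta$ for more than $\varepsilon N$ values $t\in Z^*$.

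Put $\lambda=\varepsilon/(2n)$. For Hermitian operators $A\succeq \mathrm{Id}$ on $W$, define

$$\Phi(A)=\frac1N\sum_{t\in Z^*}\log\langle Ab(t),b(t)\rangle-\lambda\log\det A .$$

All terms of the sum are nonnegative. If $\Lambda$ is the largest eigenvalue of $A$, testing against a corresponding eigenvector gives
$$\Phi(A)\ge\varepsilon\log(\eta^2\Lambda)-\frac\varepsilon2\log\Lambda.$$
This tends to infinity with $\Lambda$, so $\Phi$ has a minimizer $A$.

For $t\in Z^*$, let $\Pi(t)$ be the orthogonal projection of $W$ onto the line through $A^{1/2}b(t)$. Put $\Pi(t)=0$ elsewhere on $\mathbb Z_N$, and let $\overline\Pi$ be the mean of $\Pi$. For a unit vector $e$ and $\tau\ge0$, the operator $A^{1/2}(\mathrm{Id}+\tau ee^*)A^{1/2}$ is admissible. The derivative of $\Phi$ along this path at $\tau=0$ is $\langle\overline\Pi e,e\rangle-\lambda$, which must be nonnegative. Hence $\overline\Pi\succeq\lambda\,\mathrm{Id}$.

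Apply Lemma 6 to the entries of $\Pi$ in an orthonormal basis. The operator
$$Q=\frac1L\sum_{t\in[L]}\Pi(a+vt)$$
satisfies $\mathbb E\|Q-\overline\Pi\|_F^2\le3L^{-1/4}$ in the Frobenius norm. Therefore $Q\succeq(\lambda/2)\mathrm{Id}$, except with probability at most $12\lambda^{-2}L^{-1/4}=48n^2\varepsilon^{-2}L^{-1/4}$.

Suppose that this lower bound holds and that $g\in V(f)$ does not vanish on $Z^*$. On $Z^*$, the function $g$ is a nonzero multiple of $t\mapsto\langle A^{1/2}b(t),e\rangle$ for some unit vector $e\in W$. Since $\langle Qe,e\rangle\ge\lambda/2$, at least $L\lambda/2>n^2$ integers $t\in[L]$ satisfy $a+vt\in Z^*$ and $g(a+vt)\ne0$. Thus the preimage of $Z^*$ under $t\mapsto a+vt$ witnesses the $(\varepsilon,L)$-regularity of $f_{a,v}$. ☐

Now fix a sample size $m\ge\max(n,400)$. For $k\ge0$, set

$$q_k=m^{2^k},\qquad\varepsilon_k=q_k^{-4},\qquad L_k=q_k^{44}.$$

Call $f$ *regular* if it is $(\varepsilon_k,L_k)$-regular for every $k$ and is nonzero at no more than $8n\delta(f)$ of the integers in $[2n]$. Given a random sample, let $\nu(E)$ be the number of indices $i$ with $j_i\in E$, and let $\nu(f)$ be the number with $f(j_i)\ne0$.

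**Corollary 8.** *Consider any condition on the pair $(\delta(f),\nu(f))$. The probability that some $f\in\mathcal E_n$ violates it is at most twice the probability that some regular $f\in\mathcal E_n$ violates it.*

*Proof.* Fix $f$. By Lemma 7, the probability that $f_{a,v}$ fails to be $(\varepsilon_k,L_k)$-regular for some $k$ is at most
$$\sum_{k\ge0}\frac{48}{q_k}\le\frac{96}m<\frac14.$$
The expected number of nonzero values of $f_{a,v}$ on $[2n]$ is $2n\delta(f)$. By Markov's inequality, $f_{a,v}$ is therefore regular with probability at least $1/2$.

Take $(a,v)$ independent of the sample. The points $v^{-1}(j_i-a)$ again form a random sample. If $f$ violates the condition for the original sample, then $f_{a,v}$ violates it for the new one. Conditioning on the original sample, and choosing one violating $f$ when there is one, proves the claim. ☐

## 5. Sparse Recovery via Random Coefficients

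The preceding sections reduce the problem to regular functions, whose zero sets are described at each scale by a record of controlled cost. For regular $f$, write $\rho_k=\rho(f)|_{L_k}$ and $\alpha=n\delta(f)\ge1$. Let $\kappa_i$ be the number of times of $\rho(f)$ in $[L_{i-1},L_i)$, with $L_{-1}=0$. Then $\sum_i\kappa_i\le|T|\le8\alpha$. Since $nt^3\le q_i^{133}$ for $t<L_i$,

$$\operatorname{cost}(\rho_k)\le\Big(16\alpha+133\sum_{i\le k}2^i\kappa_i\Big)\log m,\qquad\operatorname{cost}(\rho_0)\le1080\,\alpha\log m. \tag{3}$$

Corollary 5 gives

$$\mu\big(Z(f)\setminus Z(\rho_k)\big)\le n\varepsilon_k. \tag{4}$$

The following lemma removes the dependence on $N$. Its bound does not involve the number of scales, because the dimension can drop at most $8\alpha$ times over all scales together.

**Lemma 9.** *Let $m\ge\max(n,400)$ and $h\ge0$. With probability at least $1-6ne^{-h}$, every regular $f\in\mathcal E_n$ satisfies*

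$$\nu\big(Z(f)\setminus Z(\rho_0)\big)\le2200\,n\delta(f)+h .$$

*Proof.* For a record $\rho$ and $k\ge1$, put $E(\rho,k)=Z(\rho)\setminus Z(\rho|_{L_{k-1}})$. Consider only those pairs for which $\mu(E(\rho,k))\le n\varepsilon_{k-1}$. For such a pair,
$$m\,\mu(E(\rho,k))\le q_{k-1}^{-2}=q_k^{-1}.$$
A union bound over sets of sample indices shows that $\nu(E(\rho,k))\ge u$ has probability at most $q_k^{-u}$, for any real $u>0$. By Lemma 3, outside an event of probability at most $6ne^{-h}$, all these pairs satisfy

$$\nu(E(\rho,k))\le\frac{\operatorname{cost}(\rho)+k+h}{2^k\log m}.$$

Let $f$ be regular. The set $Z(f)\setminus Z(\rho_0)$ is the union of the sets $E(\rho_k,k)$, and each pair $(\rho_k,k)$ qualifies by (4). By (3), the number of sample points in the union is at most

$$\sum_{k\ge1}2^{-k}\Big(16\alpha+133\sum_{i\le k}2^i\kappa_i+k+h\Big)\le16\alpha+266\sum_i\kappa_i+2+h\le2200\alpha+h. \qquad ☐$$

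A small random sample therefore estimates the Hamming weight of the DFT of every sparse vector.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $N,n\ge1$, $0<\theta\le1/2$ and $m\ge C\theta^{-2}n\log(n/\theta)$. With probability at least $1-\exp(-\theta^2m/(48n))$, a random sample of size $m$ satisfies*

$$(1-\theta)\frac{\|\hat x\|_0}N\le\frac{\operatorname{card}\{i:\hat x(j_i)\ne0\}}m\le(1+\theta)\frac{\|\hat x\|_0}N$$

*for all $n$-sparse $x\in\mathbb C^N$, where $\hat x$ is the DFT of $x$.*

*Proof.* For $C$ large enough, the hypothesis implies that $m\ge\max(n,400)$ and

$$\theta^2m\ge24\cdot1080\,n\log m. \tag{5}$$

Put $h=\theta^2m/(24n)$. For a record $\rho$, let $p(\rho)=1-\mu(Z(\rho))$. By Chernoff's inequality, the estimate

$$\big|\nu([N]\setminus Z(\rho))-mp(\rho)\big|\le\tfrac\theta2\,mp(\rho) \tag{6}$$

fails with probability at most $2\exp(-\theta^2mp(\rho)/12)$. By Lemma 3, outside an event of probability at most $12ne^{-h}$, it holds for every record with

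$$\theta^2mp(\rho)/12\ge\operatorname{cost}(\rho)+h. \tag{7}$$

Assume this, together with the conclusion of Lemma 9.

Let $f$ be regular and write $\delta=\delta(f)$. By (1) and (4),
$$\delta\le p(\rho_0)\le\delta+nm^{-4}\le(1+m^{-2})\delta.$$
By (1), (3) and (5), both $h$ and $\operatorname{cost}(\rho_0)$ are at most $\theta^2m\delta/24$. Thus $\rho_0$ satisfies (7), and hence (6). Since $Z(\rho_0)\subseteq Z(f)$,

$$\nu(f)\le(1+\tfrac\theta2)(1+m^{-2})m\delta\le(1+\theta)m\delta.$$

In the other direction, Lemma 9 and (5) give

$$\nu(f)\ge(1-\tfrac\theta2)m\delta-2200n\delta-h\ge(1-\theta)m\delta .$$

By Corollary 8, both inequalities hold for all $f\in\mathcal E_n$, except with probability at most $36ne^{-h}$. This is at most $e^{-h/2}$, because $h\ge1080\log m$. ☐

The main theorem follows.

**Theorem 11.** *There is an absolute constant $C$ such that the following holds for the DFT on $\mathbb C^N$ and for the DCT on $\mathbb R^N$, for all $N,s\ge1$. If*

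$$m\ge Cs\log2s,$$

*then, with probability at least $1-e^{-m/(Cs)}$, a random sample of size $m$ determines the $s$-sparse vectors. More precisely, the measurement vectors of any two distinct $s$-sparse vectors then differ in at least $m/(32s)$ positions. Uniqueness therefore survives arbitrary errors in fewer than $m/(64s)$ measurements.*

*Proof.* The difference $x$ of two distinct $s$-sparse vectors is nonzero and $2s$-sparse. For the DFT, apply Theorem 10 with $n=2s$ and $\theta=1/2$. By (1), at least $m/(4s)$ of the numbers $\hat x(j_i)$ are nonzero.

For the DCT, let $M=2N-1$. As in [3], the DCT of $x$ is the restriction to $[N]$ of the DFT of its even extension to $\mathbb Z_M$. This extension is $4s$-sparse, and its DFT is even.

Fold $\mathbb Z_M$ onto $[N]$ by identifying $t$ with $-t$. A uniform element of $[N]$ can be generated by folding a uniform element of $\mathbb Z_M$ with probability $1-1/(2N)$, and by taking $0$ otherwise. Except with probability $e^{-m/16}$, at least $m/4$ sample points arise in the first way. Condition on their indices, and apply Theorem 10 with length $M$, $n=4s$ and $\theta=1/2$. Outside a further event of probability at most $e^{-m/(3072s)}$, every such $x$ has at least $m/(32s)$ nonzero measurements. Enlarging $C$ gives the stated probability. ☐

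The order $s\log 2s$ cannot be lowered in a bound valid for all $N$. The argument is the standard Dirac comb obstruction [2, 6], which also applies to the DCT.

**Proposition 12.** *For the DFT, let $K$ be a divisor of $N$ with $2\le K\le2s$. For the DCT, suppose that $4s-1$ divides $2N-1$, and let $K=2s$. If $m\le\frac12(K-1)\log K$, then a random sample of size $m$ determines the $s$-sparse vectors with probability at most $K^{-1/2}$.*

*Proof.* Partition $[N]$ into $K$ classes. For the DFT, use the residue classes modulo $K$. For the DCT, use the classes $j\equiv\pm b\pmod{4s-1}$, where $b\in[2s]$. The indicator of each class is the transform of a nonzero $K$-sparse vector, supported on the multiples of $N/K$ or of $(2N-1)/(4s-1)$, respectively. Such a vector is a difference of two $s$-sparse vectors, so a successful sample must meet every class.

Let $X$ count the classes that are missed. Convexity gives
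$$\mathbb EX\ge K(1-1/K)^m\ge Ke^{-m/(K-1)}\ge K^{1/2}.$$
The events of missing two different classes are negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality yields $\mathbb P(X=0)\le K^{-1/2}$. ☐

This obstruction needs a divisor of size comparable to $s$ in order to reach $s\log s$. For lengths that consist of a small factor and large primes, the same method gives a smaller bound.

**Theorem 13.** *For each $0<\gamma\le1$ there is a constant $C_\gamma$ with the following property. Let $N=dN'$, where $N'$ has no prime factor smaller than $(2s)^{1+\gamma}$. If $m\ge C_\gamma(s+d\log d)$, then a random sample of $m$ DFT coefficients determines the $s$-sparse vectors with probability at least $1-1/(2s)$.*

*Proof.* Put $n=2s$. If $d>n$, or if $n$ is bounded in terms of $\gamma$, the claim follows from Theorem 10. Assume then that $d\le n$ and that $n$ is large. Extra sample points do no harm, so take
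$$m=\lceil20000\gamma^{-1}(n+d\log d)\rceil.$$
Then $m\le n^2$. Also $m/d\ge20000\log n$, because $n/d\ge\log(n/d)$.

Meshulam's inequality [14] concerns a nonzero function with $r$ nonzero values on an abelian group of order $N'$. If $d_1\le r\le d_2$ for consecutive divisors $d_1,d_2$ of $N'$, then its Fourier transform has at least $N'(d_1+d_2-r)/(d_1d_2)$ nonzero values. Take $d_1=1$, and let $d_2$ be the least prime factor of $N'$. It follows that the DFT of a nonzero $n$-sparse vector of length $N'$ vanishes on a set of density at most $n^{-\gamma}$. This is also true when $N'=1$.

For $f\in\mathcal E_n$, let $U(f)$ be the union of the residue classes modulo $d$ on which $f$ is not identically zero. Applying the last observation on each of these classes gives

$$\delta(f)\le\mu(U(f)),\qquad\mu\big(Z(f)\cap U(f)\big)\le n^{-\gamma}\mu(U(f)). \tag{8}$$

Consider three events.

(i) Each residue class modulo $d$ contains at least $m/(2d)$ sample points.

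(ii) The conclusion of Lemma 9 holds with $h=m/(8d)$.

(iii) The bound $\nu(Z(\rho)\cap U)\le mu/4$ holds for every union $U$ of residue classes with $u=\mu(U)>0$, and every record $\rho$ such that
$$\operatorname{cost}(\rho)\le2160\,nu\log n\qquad\text{and}\qquad\mu(Z(\rho)\cap U)\le n^{-\gamma}u.$$

By Chernoff's inequality and Lemma 9, the first two events fail with total probability at most $7ne^{-m/(8d)}\le n^{-2}$. For a single pair $(U,\rho)$ in (iii), the failure probability is at most
$$(4en^{-\gamma})^{mu/4}\le n^{-\gamma mu/8}\le n^{-2500nu}.$$
There are $d\le n$ values of $u$, each with $nu\ge1$. For each value there are at most $d^{du}\le n^{nu}$ sets $U$ and, by Lemma 3, at most $6n\cdot n^{2160nu}$ records. Hence (iii) also fails with probability at most $n^{-2}$.

Suppose that all three events occur. Let $f$ be regular and put $u=\mu(U(f))\ge1/d$. By (3) and (8), event (iii) applies to $U(f)$ and $\rho_0$. Therefore

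$$\nu(f)\ge\frac{mu}2-\frac{mu}4-2200nu-\frac m{8d}\ge u\Big(\frac m8-2200n\Big)>0 .$$

By Corollary 8, $\nu(f)>0$ for all $f\in\mathcal E_n$, except with probability at most $4n^{-2}\le1/n$. ☐

When $d\le2s\le N$, the order $s+d\log d$ in Theorem 13 is also necessary for a success probability of at least $3/4$. Fewer than $2s$ linear measurements never determine the $s$-sparse vectors, and Proposition 12 supplies the term $d\log d$.

## References

[1] Alexeev, B., Cahill, J., and Mixon, D. G., *Full Spark Frames*, J. Fourier Anal. Appl., **18** (2012), 1167–1194.

[2] Bandeira, A. S., Lewis, M. E., and Mixon, D. G., *Discrete Uncertainty Principles and Sparse Signal Processing*, J. Fourier Anal. Appl., **24** (2018), 935–956.

[3] Barros, B., and Johnson, B. D., *Sparse Recovery Using the Discrete Cosine Transform*, J. Geom. Anal., **31** (2021).

[4] Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S., *An Improved Lower Bound for Sparse Reconstruction from Subsampled Hadamard Matrices*, arXiv:1903.12135.

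[5] Burstein, W., Iosevich, A., and Krause, B., *Fourier Ratio and Restricted Isometry via Entropic Descent*, arXiv:2609.22568.

[6] Candès, E. J., Romberg, J., and Tao, T., *Robust Uncertainty Principles: Exact Signal Reconstruction from Highly Incomplete Frequency Information*, IEEE Trans. Inform. Theory, **52** (2006), 489–509.

[7] Candès, E. J., and Tao, T., *Near-Optimal Signal Recovery from Random Projections: Universal Encoding Strategies?*, IEEE Trans. Inform. Theory, **52** (2006), 5406–5425.

[8] Forster, J., *A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity*, J. Comput. System Sci., **65** (2002), 612–625.

[9] Foucart, S., and Rauhut, H., *A Mathematical Introduction to Compressive Sensing*, Birkhäuser/Springer, New York, 2013.

[10] Garcia, S. R., Karaali, G., and Katz, D. J., *An Improved Uncertainty Principle for Functions with Symmetry*, arXiv:1807.07648.

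[11] Gilbert, A. C., Guha, S., Indyk, P., Muthukrishnan, S., and Strauss, M., *Near-Optimal Sparse Fourier Representations via Sampling*, Proc. 34th ACM Symposium on Theory of Computing (2002), 152–161.

[12] Haviv, I., and Regev, O., *The Restricted Isometry Property of Subsampled Fourier Matrices*, Geometric Aspects of Functional Analysis, Springer, 2017, 163–179.

[13] Heintz, J., *Definability and Fast Quantifier Elimination in Algebraically Closed Fields*, Theoret. Comput. Sci., **24** (1983), 239–277.

[14] Meshulam, R., *An Uncertainty Inequality for Finite Abelian Groups*, European J. Combin., **27** (2006), 63–67.

[15] Mumford, D., *Abelian Varieties*, Oxford University Press, London, 1970.

[16] Osgood, B., Siripuram, A., and Wu, W., *Discrete Sampling and Interpolation: Universal Sampling Sets for Discrete Bandlimited Spaces*, arXiv:1204.0992.

[17] Rudelson, M., and Vershynin, R., *On Sparse Reconstruction from Fourier and Gaussian Measurements*, Comm. Pure Appl. Math., **61** (2008), 1025–1045.

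[18] Tao, T., *An Uncertainty Principle for Cyclic Groups of Prime Order*, Math. Res. Lett., **12** (2005), 121–127.

[19] Zannier, U., *On the Integer Solutions of Exponential Equations in Function Fields*, Ann. Inst. Fourier (Grenoble), **54** (2004), 849–874.
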